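\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{assumptionA}{Assumption A}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

\title{Exact Propagation of Chaos with Complex Token Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

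\begin{document}

\begin{abstract}
A transformer that reads $n$ tokens sampled from a population only approximates its infinite-context limit, and part of the error survives averaging. We show that this part disappears when the tokens are given \emph{complex} masses. We construct a random finite vector of masses, equivalently a complex bias on the attention logits, for which the expected output of the finite-context flow \emph{equals} the infinite-context output. Its law depends on the model and the data only through norm bounds, and its length exceeds $n$ with exponentially small probability. The identity also holds for the iterates of online gradient descent with step size $\eta$, on a short time horizon or, with a large ridge penalty, at all times. The iterates then stay within $\sqrt{\eta/n}$ of their infinite-context counterparts, with dimension-free constants. Under a hard limit of $n$ tokens the error is $e^{-\Theta(n)}+\sqrt{\eta/n}$, and no learner does better. The results follow from a mean value formula that represents the infinite context as a mixture of finite ones, for all holomorphic functionals at once.
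\end{abstract}

\maketitle

\section{Introduction}

A transformer updates a distinguished token $x\in\RR^d$ using a context, which can be encoded as a probability measure $\mu$ on $\RR^d$ \cite{FHP}. When depth is a continuous variable $s\in[0,1]$, the network becomes what Chen, Lin, Liu and Rigollet \cite{CLLR} call a \emph{contextual flow map} $(x_0,\mu_0)\mapsto x_1$:
\begin{equation}\label{eq:model}
\dot x_s=\cV(x_s,\mu_s;\theta(s)),\qquad
\partial_s\mu_s+\nabla\cdot\bigl(\mu_s\,\cV(\cdot,\mu_s;\theta(s))\bigr)=0 .
\end{equation}
For self-attention together with a multi-layer perceptron (MLP), the parameters are $\theta=(Q,K,V,A_1,A_2,b)\in\RR^p$ and
\begin{equation}\label{eq:field}
\cV(x,\mu;\theta)=\frac{\int e^{\langle Qx,Ky\rangle}Vy\dd\mu(y)}{\int e^{\langle Qx,Ky\rangle}\dd\mu(y)}+A_1\sigma(A_2x+b).
\end{equation}
The \emph{infinite-context} system starts from a population $\mu_0$. The finite-context system of \cite{CLLR} starts from independent samples $z^{(1)},\dots,z^{(n)}\sim\mu_0$, each with mass $1/n$.

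Nothing in the architecture requires the masses to be equal. Starting from $\widehat\mu_0=\sum_iw_i\delta_{z^{(i)}}$ with $\sum_iw_i=1$ amounts to adding $\log w_i$ to the attention logit of the $i$-th token in every layer. At first sight this freedom is useless. For a test function $f$,
\begin{equation}\label{eq:square}
\EE\Bigl(\int f\dd\widehat\mu_0\Bigr)^2=\Bigl(\int f\dd\mu_0\Bigr)^2+\operatorname{Var}_{\mu_0}(f)\sum_iw_i^2,
\end{equation}
and among real masses the last sum is smallest, and equal to $1/n$, for the uniform choice. This systematic error matters during training, where independent fluctuations average out over the iterations and a bias does not.

However, \eqref{eq:field} makes sense for complex masses and complex tokens. If we append two samples with the imaginary masses $\pm\mathrm i/\sqrt{2n}$, the error in \eqref{eq:square} vanishes. A deep transformer is not a polynomial in its context, so it has infinitely many errors of this kind, and no fixed vector of masses cancels them all. We therefore let the masses be random, and ask:
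\begin{quote}
\emph{Is the infinite-context system exactly an average of finite-context systems, with the same averaging for every model, every population and every stage of training?}
\end{quote}
We show that it is.

\paragraph{Related work.}
The description of transformers as mean-field particle systems was developed in \cite{SABP,GLPR}. Our starting point is \cite{CLLR}, which proves a deviation of order $n^{-1/2}$ for the forward pass of a transformer and of order $\sqrt{d/n}$ along online gradient descent (OGD). The second bound holds on a short time horizon, or at all times under a large ridge penalty. Other recent works treat causal attention \cite{DGR}, AdamW training \cite{GR} and Gaussian fluctuations \cite{CLT}. These are approximation results for tokens with positive masses.

Two general techniques address the bias of a nonlinear functional of an empirical measure. Extrapolation combines several sample sizes with signed coefficients; see \cite{CST} for McKean--Vlasov systems. Randomized series remove the bias entirely, by dividing a correction term by the probability of selecting it \cite{RG,BGP,CCS}. Both act on the \emph{outputs} of the functional, and unbiasedness is lost once the result is passed through a nonlinear map, such as the next step of OGD. We randomize the \emph{input} instead, and evaluate the functional once. Bernoulli factories are also related. Nacu and Peres \cite{NP} showed that a function of the bias of a coin can be simulated with exponential tails precisely when it is analytic, and Taylor \cite{Tay} characterized power tails on a fixed finite alphabet. Those algorithms are built for one target function. The device of absorbing small signed corrections into a mixture appears in \cite[Lemma 3.2]{Tay}; our version uses Harnack's inequality, as in the theory of representing measures \cite{Gam}.

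Cancelling errors with complex numbers has two precedents that we know of. Stefanski \cite{Ste} adds imaginary noise to estimate an entire function of a Gaussian mean when the variance is known. In numerical integration, complex time steps raise the order of a scheme \cite{ORS,GJM}. In particular, \cite{GJM}, following Filatov, matches $\prod_i(1+w_it)$ to a Taylor polynomial of $e^t$, and the same algebra appears in our construction. To our knowledge, the exact formula below is new.

\paragraph{Our contributions.}
\begin{itemize}
\item[\textbf{(C1)}] \emph{Exact forward propagation of chaos.} One pass over finitely many tokens with complex masses has the infinite-context flow as its mean (Theorem~\ref{thm:forward}).
\item[\textbf{(C2)}] \emph{Exact backward propagation of chaos.} The same holds for the OGD iterates, in both regimes of \cite{CLLR}. Their deviation tends to zero with the step size while the expected context length stays bounded (Theorem~\ref{thm:backward}).
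\item[\textbf{(C3)}] \emph{Lower bounds.} Real masses leave a bias of order $1/n$. Under a hard limit on the context length, complex masses attain the minimax rate among all learners (Theorem~\ref{thm:lower}).
\item[\textbf{(C4)}] \emph{A mean value formula.} One law of masses is exact for all bounded holomorphic functionals of a measure (Theorem~\ref{thm:mean}). The tail of its length has the optimal order (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Assumptions.}
Tokens are bounded by $R$ and parameters by $M$, as in \cite{CLLR}. In addition, the activation and the loss are analytic in a strip. This covers GELU, SiLU and $\tanh$, but not ReLU. Section~\ref{sec:ass} has the precise statement.

\paragraph{Notation.}
On $\CC^d$, $\langle x,y\rangle=\sum_ix_iy_i$ is bilinear and $|\cdot|$ is the Euclidean norm. For a complex measure, $\|\nu\|$ is the total variation norm, with $\|\delta_z\|=1$. For a path, $\|\theta\|_{\Lip}$ is the sum of $\|\theta\|_{L^\infty}$ and the Lipschitz constant. We identify vectors of masses that differ by a permutation or by zero entries.

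\section{Main results}\label{sec:main}

Throughout this section, $L$ is a constant that depends only on $(M,R)$ and satisfies
\[
L\le\exp\bigl(C(1+R^2)\bigr),\qquad C=C(M).
\]
In particular, it is independent of $d$ and $p$. For every integer $n\ge L$ we construct a deterministic vector $w\in\CC^n$ and a random vector $W=(W_1,\dots,W_N)$ of random length. Both have sum one, depend only on $(n,M,R)$, and satisfy
\begin{equation}\label{eq:tail}
\PP(W\ne w)\le e^{-n/L},\qquad \PP(N>t)\le e^{-t/L}\quad(t\ge n).
\end{equation}
The \emph{complex empirical context} drawn from $\mu_0$ is
\begin{equation}\label{eq:context}
\widehat\mu_0=\sum_{i=1}^NW_i\,\delta_{z^{(i)}},\qquad z^{(i)}\stackrel{\mathrm{iid}}{\sim}\mu_0\ \text{ independently of }W.
\end{equation}
Started from $\widehat\mu_0$, the system \eqref{eq:model} is an ODE for $N+1$ tokens in $\CC^d$, in which each context token keeps its mass. We denote its solution by $(\widehat x_s,\widehat\mu_s)$.

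\subsection{Exact propagation of chaos for the forward pass}

\begin{theorem}[Forward pass]\label{thm:forward}
Adopt Assumption~A and let $n\ge L$. The flow $(\widehat x_s,\widehat\mu_s)$ exists on $[0,1]$ for every realization of \eqref{eq:context}, and
\[
\EE\,\widehat x_s=x_s\qquad\text{for all }s\in[0,1].
\]
More generally, for every $j\ge0$ and every entire function $f$ on $(\CC^d)^{j+1}$,
\begin{equation}\label{eq:chaos}
\EE\int f(\widehat x_s,\cdot)\dd\widehat\mu_s^{\otimes j}=\int f(x_s,\cdot)\dd\mu_s^{\otimes j}.
\end{equation}
For $\delta\in(0,1)$, we have $\sup_s|\widehat x_s-x_s|\le L\sqrt{\log(4/\delta)/n}$ with probability at least $1-\delta$. If the deterministic masses $w$ are used in place of $W$, then $\sup_s|\EE\,\widehat x_s-x_s|\le Le^{-n/L}$.
\end{theorem}

Propagation of chaos is the statement that $\EE\,\widehat\mu_s^{\otimes j}$ converges to $\mu_s^{\otimes j}$ as $n\to\infty$ \cite{Szn}. By \eqref{eq:chaos}, the two agree on entire test functions with no limit taken. In particular, every coordinate of $\widehat x_s$ is unbiased and so is its square. A real random variable with this property would be constant.

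\subsection{Exact propagation of chaos along online gradient descent}

Fix a stream $(x_0^k,\mu_0^k,y_0^k)_{k\ge0}$, and let $g_k(\mu,\theta)$ be the gradient of $\ell(x_1(x_0^k,\mu;\theta),y_0^k)$ with respect to the path $\theta$. Given a step size $\eta>0$ and a ridge penalty $\lambda\in[0,\eta^{-1})$, we compare
\begin{equation}\label{eq:ogd}
\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,g_k(\mu_0^k,\theta_k),\qquad
\widehat\theta_{k+1}=(1-\eta\lambda)\widehat\theta_k-\eta\,g_k(\widehat\mu_0^k,\widehat\theta_k).
\end{equation}
Here $\widehat\theta_0=\theta_0$, and the $\widehat\mu_0^k$ are independent complex empirical contexts drawn from the $\mu_0^k$. The second recursion is run in complex arithmetic. Define the effective training time
\[
\tau=\min\{k\eta,\,1/\lambda\}.
\]
The condition $\tau\le1/L$ covers the two regimes of \cite{CLLR}: any penalty with $k\le1/(L\eta)$, and any $k$ with $\lambda\ge L$.

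\begin{theorem}[Backward pass]\label{thm:backward}
Adopt Assumption~A, and let $n\ge L$, $\tau\le1/L$ and $\delta\in(0,1)$. Then $\widehat\theta_k$ is well defined for every realization, and the following hold.
\begin{enumerate}
\item[(i)] \emph{Random masses.} We have $\EE\,\widehat\theta_k=\theta_k$ and, with probability at least $1-\delta$,
\[
\|\widehat\theta_k-\theta_k\|_{L^\infty}\le L\sqrt{\frac{\eta\tau\log(4/\delta)}{n}}.
\]
For a test input $(x_0,\mu_0)$ and an independent complex empirical context $\widehat\mu_0$ drawn from $\mu_0$,
\[
\EE\,x_1(x_0,\widehat\mu_0;\widehat\theta_k)=x_1(x_0,\mu_0;\theta_k).
\]
\item[(ii)] \emph{At most $n$ tokens.} If the deterministic masses $w$ are used at every step, then with probability at least $1-\delta$,
\[
\|\widehat\theta_k-\theta_k\|_{L^\infty}\le L\tau e^{-n/L}+L\sqrt{\frac{\eta\tau\log(4/\delta)}{n}}.
\]
\end{enumerate}
\end{theorem}

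Part (i) is stronger than unbiasedness of the gradient: the iterates of a stochastic gradient method are in general biased even when its gradients are not. Since $\theta_k$ is real, the identity $\EE\,\widehat\theta_k=\theta_k$ and both deviation bounds also hold for $\operatorname{Re}\widehat\theta_k$.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M\ge2$ and $R\ge1$. Each of the following holds for a transformer in dimension $d=2$ that satisfies Assumption~A and in which one entry of $V$ is trained.
\begin{enumerate}
\item[(i)] \emph{Real masses.} Let $\lambda=0$. There is a stream such that, if $W$ is replaced by any real random vector with sum one and $\eta\,\EE\sum_iW_i^2\le1$, then
\[
\|\EE\,\widehat\theta_k-\theta_k\|_{L^\infty}\ge1-\exp\bigl(-k\eta\,\EE[1/N]\bigr).
\]
\item[(ii)] \emph{Arbitrary learners.} Let $\widetilde\theta$ be any estimator, possibly randomized, that sees $x_0^j$, $y_0^j$ and $n$ independent tokens from $\mu_0^j$ for each $j<k$. Then
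\[
\sup_{\text{streams}}\EE\|\widetilde\theta-\theta_k\|_{L^\infty}\ge
\max\Bigl\{\frac{R\tau}{2}\tanh^n\Bigl(\frac{R^2}2\Bigr),\ \frac{R}{16\cosh^2(R^2)}\sqrt{\frac{\eta\tau}{n}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Thus both terms in Theorem~\ref{thm:backward}(ii) are necessary. Since $\log\coth(R^2/2)\sim2e^{-R^2}$ for large $R$, the constant $L$ must also be exponential in $R^2$.

To compare the results, fix $\tau$ and ask for accuracy $\sqrt\eta$, the usual scale of stochastic gradient noise. The bound of \cite{CLLR} guarantees this for $n\gtrsim d/\eta$. Real masses need $n\gtrsim\eta^{-1/2}$. Under a hard limit on the length, $n\asymp\log(1/\eta)$ is necessary and sufficient. With random masses, a bounded expected length suffices.

\section{The mean value formula}\label{sec:mean}

Let $\cX$ be a compact metric space and let $r\in(0,1]$. Denote by $\cT_r$ the open convex set of complex measures on $\cX$ at total variation distance less than $r$ from $\cP(\cX)$. Denote by $\Omega_r$ the set of finite complex vectors with sum one at $\ell^1$ distance less than $r$ from a probability vector. If $v\in\Omega_r$, then $\sum_iv_i\delta_{z_i}\in\cT_r$ for any points $z_i$.

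We call $G:\cT_r^k\to\CC$ \emph{admissible} if it is bounded and holomorphic, and its restriction to $\cP(\cX)^k$ is weakly continuous. A bounded map into a separable complex Hilbert space is admissible if its composition with every continuous linear functional is.

\begin{theorem}[Mean value formula]\label{thm:mean}
There are absolute constants $c_0,C_0>0$ with the following property. For $r\in(0,1]$ and an integer $n\ge C_0r^{-2}\log(2/r)$, there exist $w\in\CC^n$ and a random vector $W=(W_1,\dots,W_N)$, depending only on $(r,n)$, such that:
\begin{enumerate}
\item[(a)] $W\in\Omega_r$ and $\sum_i|W_i|^2\le400/n$ for every realization;
\item[(b)] $\PP(W\neq w)\le e^{-c_0r^2n}$, and $\PP(N>t)\le e^{-c_0r^2t}$ for $t\ge n$.
\end{enumerate}
Moreover, for every $\cX$, every admissible $G:\cT_r\to\CC$ and every $\mu\in\cP(\cX)$, with $z^{(i)}\sim\mu$ independent of each other and of $W$:
\begin{enumerate}
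\item[(c)] $\displaystyle G(\mu)=\EE\,G\Bigl(\sum_{i=1}^NW_i\delta_{z^{(i)}}\Bigr)$;
\item[(d)] $\bigl|\EE\,G(\sum_iv_i\delta_{z^{(i)}})-G(\mu)\bigr|\le e^{-c_0r^2n}\sup|G|$ for every value $v$ of $W$, including $v=w$.
\end{enumerate}
\end{theorem}

\paragraph{Idea of the construction.}
Encode a vector of masses $v$ by the polynomial $\prod_i(1+v_it)$. Uniform masses give $(1+t/n)^n$, so the infinite context corresponds to $e^t$. We choose polynomials $P_m\to e^t$ with exponentially small relative error on a large disc. The complex line through $P_m$ and $P_{m+1}$ then contains an exponentially large disc of polynomials whose masses lie in $\Omega_r$. On that disc, the Poisson formula writes $P_{m+1}$ as a mixture that gives almost all its weight to $P_m$. Composing these mixtures gives the law of $W$. Appendix~\ref{app:mean} contains the details.

\smallskip
Because the law of $W$ does not depend on $G$, the formula can be applied to one context at a time.

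\begin{proposition}[Several contexts]\label{prop:several}
Let $G$ be an admissible map from $\cT_r^k$ to a separable Hilbert space. Let $\mu=(\mu^0,\dots,\mu^{k-1})\in\cP(\cX)^k$, and let $\widehat\mu$ consist of independent complex empirical contexts drawn from the $\mu^j$ with the masses of Theorem~\ref{thm:mean}. Then $\EE\,G(\widehat\mu)=G(\mu)$. If $G$ is $\gamma_j$-Lipschitz in its $j$-th argument, then with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\|G(\widehat\mu)-\EE\,G(\widehat\mu)\|\le C\Bigl(\frac{\log(4/\delta)}n\sum_j\gamma_j^2\Bigr)^{1/2},
\end{equation}
where $C$ is absolute. With $w$ in place of $W$, \eqref{eq:conc} still holds and $\|\EE\,G(\widehat\mu)-G(\mu)\|\le3e^{-c_0r^2n}\sum_j\gamma_j$.
\end{proposition}

Two features of the construction cannot be avoided.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $W$ be any random element of $\Omega_r$ that satisfies Theorem~\ref{thm:mean}(c). Then $\limsup_{t\to\infty}\PP(N>t)^{1/t}\ge(1+r^2)^{-1/2}$. Moreover, every open sector of $\CC$ with vertex $0$ contains one of the masses with positive probability.
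\end{proposition}

\section{Analyticity estimates}\label{sec:analytic}

It remains to show that transformers define admissible functionals. Let $\cX$ be the closed ball of radius $R$ in $\RR^d$, and let $\mathsf X=C(\cX;\CC^d)$ with the supremum norm. For a complex measure $\nu$ on $\cX$, we write \eqref{eq:model} as an ODE in $\mathsf X$ for the characteristic map:
\begin{equation}\label{eq:lift}
\dot\Phi_s=F(\Phi_s,\nu,\theta(s)),\quad\Phi_0=\mathrm{id},\qquad
F(\Phi,\nu,\theta)(x)=\cV(\Phi(x),\Phi_\#\nu;\theta).
\end{equation}
The token and the context at depth $s$ are $\Phi_s(x_0)$ and $(\Phi_s)_\#\nu$. The gradient $g(\nu,\theta)$ is the path for which the derivative of $\ell(\Phi_1(x_0),y_0)$ in a direction $\xi$ equals $\int_0^1\langle g(s),\xi(s)\rangle\dd s$. Let $\cU_r$ be the set of continuous paths in $\CC^p$ at uniform distance less than $r$ from a real continuous path bounded by $M+1$.

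\begin{theorem}[Analytic continuation of the flow and the gradient]\label{thm:analytic}
Adopt Assumption~A. There exist $r\in(0,1]$ and $B\ge1$, depending only on $(M,R)$, with $B,r^{-1}\le e^{C(M)(1+R^2)}$, such that the following holds. For $(\nu,\theta)\in\cT_r\times\cU_r$, equation \eqref{eq:lift} has a unique solution on $[0,1]$, and $g=g(\nu,\theta)$ satisfies
\begin{equation}\label{eq:bounds}
\|\Phi_s\|+\|\dot\Phi_s\|+|g(s)|\le B,\qquad |g(s)-g(t)|\le B\bigl(|s-t|+|\theta(s)-\theta(t)|\bigr).
\end{equation}
With uniform norms on paths, $\Phi$ and $g$ are holomorphic in $(\nu,\theta)$. They are continuous on $\cP(\cX)\times\cU_r$ when $\cP(\cX)$ carries the weak topology.
\end{theorem}

Theorems~\ref{thm:forward} and~\ref{thm:backward} use the masses of Theorem~\ref{thm:mean} for the radius $r/2$. For the backward pass, we regard the whole training run as a single admissible functional of $k$ contexts.

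\section{Assumptions}\label{sec:ass}

\begin{assumptionA}
There are constants $M,R\ge1$ such that the following hold.
\begin{enumerate}
\item[(A1)] \emph{(Data and parameters).} All populations are supported in the closed ball of radius $R$, which also contains all $x_0$ and $y_0$. The path $\theta$ in Theorem~\ref{thm:forward} and the initialization $\theta_0$ are real, with $\|\cdot\|_{\Lip}\le M$.
\item[(A2)] \emph{(Activation).} The function $\sigma$ acts coordinatewise, is real on $\RR$ and satisfies $\sigma(0)=0$. It extends holomorphically to $\{|\operatorname{Im}t|<1\}$, where $|\sigma'|\le M$.
\item[(A3)] \emph{(Loss).} The function $\ell(\cdot,y)$ is real on $\RR^d$. It extends holomorphically to $\{x\in\CC^d:|\operatorname{Im}x|<1/M\}$, where $|\ell(x,y)|\le M(1+|x|+|y|)^2$.
\end{enumerate}
\end{assumptionA}

Any set of coordinates of $\theta$ may be frozen. In that case \eqref{eq:ogd} is applied to the remaining ones, and the proofs are unchanged.

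\section{Conclusion}

The infinite-context transformer is a mixture of finite-context transformers with complex attention biases, and this representation is preserved by training. The expected number of tokens it needs is set by the norms of the model, and does not depend on the dimension or on the step size. The results concern unmasked attention with analytic activations, and we have not optimized the constants, which are large. Whether a similar formula exists for a general causally masked sequence remains open.

\appendix

\section{The mean value formula: Proof of Theorem~\ref{thm:mean}}\label{app:mean}

\subsection{Masses as polynomials}

The first lemma settles all questions of measurability below.

\begin{lemma}\label{lem:vitali}
Let $G:\cT_r^k\to\CC$ be admissible. Let some of its arguments have the form $\sum_{i\le D}v_i\delta_{z_i}$ with $v\in\Omega_r\cap\CC^D$, and let the others be probability measures. Then $G$ is jointly continuous in the masses, the atoms and these probability measures.
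\end{lemma}

\begin{proof}
Take convergent sequences of atoms and of probability measures. They define a uniformly bounded sequence of holomorphic functions of the masses, on a product of the sets $\Omega_r\cap\CC^D$. Each of these sets is convex and open in the hyperplane $\sum_iv_i=1$. By weak continuity, the functions converge to the expected limit on the product of the real simplices, which is a set of uniqueness. By Vitali's theorem they converge locally uniformly.
\end{proof}

A polynomial with $P(0)=P'(0)=1$ factors as $\prod_i(1+v_it)$ with $\sum_iv_i=1$. We call the $v_i$ its \emph{masses}. Fix $\mu$ and an admissible $G$ with $|G|\le1$. When $v\in\Omega_r$, put
\[
u(P)=\EE\,G\Bigl(\sum_iv_i\delta_{z^{(i)}}\Bigr).
\]
For each $D$, this is a symmetric holomorphic function of $v\in\Omega_r\cap\CC^D$, bounded by $1$.

Define probability vectors $\beta^m\in\RR^m$ as follows. Let $\beta^1=(1)$, and obtain $\beta^{m+1}$ by splitting a largest entry of $\beta^m$ into two halves. All entries of $\beta^m$ are at most $2/m$, so $\sum_i(\beta_i^m)^2\le2/m$. Set
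\[
H_m(t)=e^t\prod_{i=1}^m(1+\beta^m_it)^{-1},\qquad
P_{m,q}(t)=T_{m,q}(t)\prod_{i=1}^m(1+\beta_i^mt),
\]
where $T_{m,q}$ is the Taylor polynomial of $H_m$ of degree $q$ at $0$. Since $H_m=1+O(t^2)$, we have $P_{m,q}(0)=P_{m,q}'(0)=1$.

\begin{lemma}\label{lem:exp}
If $1\le q\le m/4$ and $|t|\le\rho:=\sqrt{mq}/8$, then $|e^{-t}P_{m,q}(t)-1|\le2^{-q}/3$.
\end{lemma}

\begin{proof}
For $|x|\le1/2$ we have $|x-\log(1+x)|\le|x|^2$. Hence $|\log H_m(t)|\le2|t|^2/m$ for $|t|\le m/4$. Since $4\rho\le m/4$, this gives $|H_m|\le e^{q/2}$ on $|t|\le4\rho$ and $|H_m|\ge e^{-q/32}$ on $|t|\le\rho$. By Cauchy's estimates, $|T_{m,q}-H_m|\le e^{q/2}\sum_{j>q}4^{-j}$ on $|t|\le\rho$. Therefore
\[
|e^{-t}P_{m,q}-1|=|T_{m,q}/H_m-1|\le e^{17q/32}4^{-q}/3,
\]
and $e^{17/32}<2$.
\end{proof}

\subsection{Analytic discs}

Put $\kappa=r^2/1600$.

\begin{lemma}\label{lem:disc}
Let $3\le q\le\kappa m$, $m'\in\{m,m+1\}$, $q'\in\{q,q+1\}$ and $P^\zeta=(1-\zeta)P_{m,q}+\zeta P_{m',q'}$. For $|\zeta|<2^q$, the masses $v$ of $P^\zeta$ number at most $2m$ and satisfy $v\in\Omega_r$ and $\sum_i|v_i|^2\le130/m$. On this disc, $\zeta\mapsto u(P^\zeta)$ is holomorphic and
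\begin{equation}\label{eq:schwarz}
|u(P^\zeta)-u(P_{m,q})|\le2^{1-q}|\zeta|.
\end{equation}
\end{lemma}

\begin{proof}
The masses sum to one because $P^\zeta=1+t+O(t^2)$. Lemma~\ref{lem:exp} applies to both $P_{m,q}$ and $P_{m',q'}$. For $|t|\le\rho=\sqrt{mq}/8$, it gives
\[
|e^{-t}P^\zeta(t)-1|\le(1+2|\zeta|)2^{-q}/3<1 .
\]
So $P^\zeta$ has no zero in $|t|\le\rho$, and all its masses have modulus less than $1/\rho$.

The two polynomials share the factors $1+\beta_i^mt$ for all entries of $\beta^m$ but one. Hence the masses of $P^\zeta$ are these $m-1$ entries and at most $q'+2\le2q$ others. In total there are at most $2m$. Their $\ell^1$ distance from $\beta^m$, padded with zeros, is at most
\[
2/m+2q/\rho\le\kappa+16\sqrt\kappa<r,
\]
and $\sum_i|v_i|^2\le2/m+2q/\rho^2=130/m$.

Padded to length $2m$, the masses are the roots of the monic polynomial $y^{2m}P^\zeta(-1/y)$, whose coefficients are affine in $\zeta$. As an unordered family they depend continuously on $\zeta$. Outside a finite set of $\zeta$ they can be labelled locally by holomorphic functions. Since $u$ is symmetric, $u(P^\zeta)$ is continuous, and holomorphic off a finite set. It is therefore holomorphic on the whole disc. Schwarz's lemma gives \eqref{eq:schwarz}.
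\end{proof}

From now on, $q_m=\lfloor\kappa m\rfloor$ and $P_m=P_{m,q_m}$.

\begin{lemma}\label{lem:limit}
We have $u(P_m)\to G(\mu)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Fix $q\ge3$ and take $m$ so large that $q_m\ge q$. Using \eqref{eq:schwarz} with $m'=m$ and $\zeta=1$ to raise the degree one step at a time, we get $|u(P_m)-u(P_{m,q})|\le2^{2-q}$.

The masses of $P_{m,q}$ are $\beta^m$ and at most $q$ others, whose moduli add up to at most $8\sqrt{q/m}\to0$. By Cauchy's estimate, $G$ is Lipschitz on $\cT_{r/2}$. Also, $\sum_i\beta_i^m\delta_{z^{(i)}}\to\mu$ weakly in probability, because $\sum_i(\beta_i^m)^2\to0$. Since $G$ is bounded and weakly continuous on $\cP(\cX)$, it follows that $u(P_{m,q})\to G(\mu)$. Now let $q\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

Let $m_0=\lfloor n/2\rfloor$. For $C_0$ large, $m_0\ge n/3$ and $q_{m_0}\ge3$. For $m\ge m_0$, put
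\[
P_m^\zeta=(1-\zeta)P_m+\zeta P_{m+1},\qquad\Lambda_m=2^{q_m/2},\qquad\varepsilon_m=\frac2{\Lambda_m+1}.
\]
Since $q_{m+1}\in\{q_m,q_m+1\}$, Lemma~\ref{lem:disc} applies to $P_m^\zeta$ for $|\zeta|<\Lambda_m^2$.

Let $\omega_m$ be the uniform probability measure on the circle $|\zeta|=\Lambda_m$. On this circle, the Poisson kernel of the point $1$ satisfies
\[
\frac{\Lambda_m^2-1}{|\zeta-1|^2}\ge\frac{\Lambda_m-1}{\Lambda_m+1}=1-\varepsilon_m .
\]
Hence
\[
\pi_m(\mathrm d\zeta)=\frac1{\varepsilon_m}\Bigl(\frac{\Lambda_m^2-1}{|\zeta-1|^2}-(1-\varepsilon_m)\Bigr)\omega_m(\mathrm d\zeta)
\]
is a probability measure. The Poisson formula at the points $1$ and $0$ gives
\begin{equation}\label{eq:step}
u(P_{m+1})=(1-\varepsilon_m)\,u(P_m)+\varepsilon_m\int u(P_m^\zeta)\,\pi_m(\mathrm d\zeta).
\end{equation}

\paragraph{Definition of the masses.}
Let $w$ be the masses of $P_{m_0}$; there are at most $2m_0\le n$ of them. Mark each integer $m\ge m_0$ independently with probability $\varepsilon_m$, and draw independent points $\zeta_m\sim\pi_m$. Almost surely there are finitely many marks. If there is none, set $W=w$. Otherwise let $J$ be the last mark, and let $W$ be the masses of $P_J^{\zeta_J}$. This law depends only on $(r,n)$, and Lemma~\ref{lem:disc} gives (a).

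\paragraph{Exactness.}
Let $P^{[l]}$ be the random polynomial selected by the same rule when only the marks $m<l$ are kept. Then $P^{[m_0]}=P_{m_0}$, and
\[
\EE\,u(P^{[l+1]})=(1-\varepsilon_l)\,\EE\,u(P^{[l]})+\varepsilon_l\int u(P_l^\zeta)\,\pi_l(\mathrm d\zeta).
\]
By \eqref{eq:step} and induction, $\EE\,u(P^{[l]})=u(P_l)$. Almost surely, the masses of $P^{[l]}$ equal $W$ for all large $l$. Bounded convergence and Lemma~\ref{lem:limit} give (c).

\paragraph{Exponential bounds.}
For real $l\ge m_0$, put $\Sigma(l)=\sum_{m\ge l}\Lambda_m^{-1}\le5\kappa^{-1}2^{-\kappa l/2}$. Then $\PP(W\ne w)\le2\Sigma(m_0)$. For $t\ge n$, the event $N>t$ requires a mark $m>t/2$, so $\PP(N>t)\le2\Sigma(t/2)$. Finally, \eqref{eq:schwarz} and Lemma~\ref{lem:limit} give, for $m\ge m_0$ and $|\zeta|\le\Lambda_m$,
\[
|u(P_m^\zeta)-G(\mu)|\le2\Lambda_m^{-1}+\sum_{l\ge m}2\Lambda_l^{-2}\le4\Sigma(m_0).
\]
For $C_0$ large, $20\kappa^{-1}2^{-\kappa t/6}\le e^{-\kappa t/20}$ for all $t\ge n$. This proves (b) and (d). \qed

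\section{Several contexts and sharpness: Proofs of Propositions~\ref{prop:several} and~\ref{prop:sharp}}

We use the following inequality of Pinelis \cite[Theorem 3.5]{Pin}. Suppose that a martingale in a separable Hilbert space starts at $0$ and has increments bounded by constants $c_i$. Then its norm exceeds $t$ with probability at most $2\exp(-t^2/(2\sum_ic_i^2))$.

\begin{proof}[Proof of Proposition~\ref{prop:several}]
Let each $v^j$ be either a value of $W$ or the symbol $\infty$. Define $U(v^0,\dots,v^{k-1})$ as the expectation of $G$ over the tokens, where the $j$-th argument is $\sum_iv_i^j\delta_{z^{(j,i)}}$ in the first case and $\mu^j$ in the second. Freeze all arguments but the $j$-th. By Lemma~\ref{lem:vitali}, the resulting function is admissible. Apply Theorem~\ref{thm:mean}(c) to its linear functionals, and average over the frozen tokens. This gives
\[
\EE\,U(\dots,W^j,\dots)=U(\dots,\infty,\dots).
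\]
Hence $U(W^0,\dots,W^{j-1},\infty,\dots,\infty)$, $0\le j\le k$, is a martingale. It starts at $G(\mu)$ and ends at the conditional expectation of $G(\widehat\mu)$ given the masses. This proves $\EE\,G(\widehat\mu)=G(\mu)$.

Now assume the Lipschitz bounds. Since $\|\nu-\mu^j\|\le3$ on $\cT_r$, the frozen function minus its value at $\mu^j$ is bounded by $3\gamma_j$. By Theorem~\ref{thm:mean}(d),
\[
\|U(\dots,v^j,\dots)-U(\dots,\infty,\dots)\|\le3\gamma_je^{-c_0r^2n}.
\]
Summing over $j$ with $v^j=w$ gives the bias bound for deterministic masses. The same estimate bounds the increments of the martingale, and $e^{-c_0r^2n}\le n^{-1/2}$ for $C_0$ large.

Given the masses, reveal the tokens one at a time. Changing $z^{(j,i)}$ changes $G$ by at most $2\gamma_j|W_i^j|$, which therefore bounds the corresponding increment of the Doob martingale. By (a), the squares of these bounds add up to at most $1600\sum_j\gamma_j^2/n$. Pinelis's inequality for the two martingales gives \eqref{eq:conc}. With deterministic masses only the second martingale is needed.
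\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $\cX=\{0,1\}$ and $\mu^a=(1-a)\delta_0+a\delta_1$ for $a\in[0,1]$.

\emph{The tail.} We follow the argument for analyticity in \cite{NP}. For $r'>r$, the functional $G(\nu)=(\nu(\{1\})-\nu(\{0\})-\mathrm ir')^{-1}$ is admissible. Splitting (c) according to the value of $N$ gives $(2a-1-\mathrm ir')^{-1}=\sum_mE_m(a)$ on $[0,1]$. Here $E_m$ is a polynomial, and summing over the $2^m$ token sequences shows that
\[
|E_m(a)|\le\sup|G|\cdot\PP(N=m)\,(|a|+|1-a|)^m\qquad(a\in\CC).
\]
Suppose that $\limsup_t\PP(N>t)^{1/t}<(1+r'^2)^{-1/2}$. Then the series converges uniformly on an open ellipse with foci $0,1$ that contains the pole $(1+\mathrm ir')/2$. This contradicts the identity theorem. Now let $r'\downarrow r$.

\emph{The sectors.} Taking $G(\nu)=\nu(\{1\})^j$ with $j\ge1$ gives $\EE(\sum_iW_iz^{(i)})^j=a^j$. Since $\sum_i|W_i|\le2$, we may expand the left side as a polynomial in $a$. Its linear coefficient is $\EE\sum_iW_i^j$, which must vanish for $j\ge2$. Thus
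\begin{equation}\label{eq:rep}
\EE\sum_iW_if(W_i)=f(0)
\end{equation}
for every polynomial $f$. Suppose that the masses almost surely avoid an open sector around the ray of angle $\phi$. They then lie in the closed disc of radius $2$ minus this sector, a compact set with connected complement. By Runge's theorem, \eqref{eq:rep} extends to $f_\epsilon(y)=\epsilon/(\epsilon-e^{-\mathrm i\phi}y)$ for $\epsilon>0$. These functions are uniformly bounded on the compact set, equal $1$ at $0$, and tend to $0$ elsewhere as $\epsilon\to0$. Dominated convergence gives $0=1$.
\end{proof}

\section{Analyticity of the flow: Proof of Theorem~\ref{thm:analytic}}

In this appendix, constants depend only on $M$.

\paragraph{Real trajectories.}
For real $\Phi$, a probability measure $\mu$ and real $|\theta|\le M+1$, we have $\|F(\Phi,\mu,\theta)\|\le C(1+\|\Phi\|)$. Real solutions of \eqref{eq:lift} therefore exist on $[0,1]$ and satisfy $\|\Phi_s\|\le S:=C(1+R)$, where we take $S\ge1+R$.

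\paragraph{The vector field near real data.}
Let $\alpha_1=1/(C_1S)$ and $\alpha_2=e^{-C_1S^2}$, with $C_1\ge2M$ large. For $j=1,2$, let $\cD_j$ be the open convex set of triples $(\Phi',\nu,\theta')$ such that
\[
\|\Phi'-\Phi\|<j\alpha_1,\qquad\|\nu-\mu\|<j\alpha_2,\qquad|\theta'-\theta|<j\alpha_2
\]
for some real triple with $\|\Phi\|\le S$, $\mu\in\cP(\cX)$ and $|\theta|\le M+1$.

Fix a point of $\cD_2$ and $x\in\cX$. The real logit $h(y)=\langle Q\Phi(x),K\Phi(y)\rangle$ is bounded by $h_*=(M+1)^2S^2$. Its primed counterpart satisfies $|h'-h|\le C(S\alpha_1+S^2\alpha_2)\le1/10$. With $Z=\int e^h\dd\mu\ge e^{-h_*}$, we get for $C_1$ large
\[
\|e^{h'}\nu-e^h\mu\|\le(e^{1/10}-1)Z+2\alpha_2e^{h_*+1/10}\le Z/2 .
\]
So the complex denominator in \eqref{eq:field} has modulus at least $Z/2$, while $\|e^{h'}\nu\|\le3Z/2$. The attention term is thus at most $3|\theta'|\,\|\Phi'\|\le CS$. The argument of $\sigma$ has imaginary part at most $C(\alpha_1+S\alpha_2)<1$, so by (A2) the MLP term is also at most $CS$.

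Hence $F$ is holomorphic on $\cD_2$ and bounded there by $CS$. By Cauchy's estimates, on $\cD_1$ we have $\|D_\Phi F\|\le CS/\alpha_1\le CS^2$, and all first and second derivatives of $F$ are bounded by $e^{CS^2}$.

\paragraph{Complex trajectories.}
Let $(\nu,\theta')\in\cT_r\times\cU_r$ with $r\le\alpha_2$. Compare its solution $\Phi'$ with the solution $\Phi$ for real data within distance $r$. As long as $\|\Phi_s'-\Phi_s\|<\alpha_1$,
\[
\|\dot\Phi_s'-\dot\Phi_s\|\le CS^2\|\Phi_s'-\Phi_s\|+e^{CS^2}r .
\]
Gr\"onwall's inequality gives $\|\Phi_s'-\Phi_s\|\le e^{CS^2}r$. This is at most $\alpha_1/2$ if $r=e^{-C_2S^2}$ with $C_2$ large. The solution therefore exists on $[0,1]$ and stays in $\cD_1$. It is unique because $F$ is locally Lipschitz. It is holomorphic in $(\nu,\theta')$ by the implicit function theorem for the integral form of \eqref{eq:lift}, whose linearization is an invertible Volterra equation.

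\paragraph{The gradient.}
We drop the primes. By variation of constants, $g(s)=p_s\circ D_\theta F(\Phi_s,\nu,\theta(s))$, where $p_s\in\mathsf X^*$ solves
\[
\dot p_s=-p_s\circ D_\Phi F(\Phi_s,\nu,\theta(s)),\qquad p_1(\Psi)=\langle\nabla_x\ell(\Phi_1(x_0),y_0),\Psi(x_0)\rangle .
\]
This is a Lagrangian form of the adjoint system of \cite{CLLR}. Since $\alpha_1\le1/(2M)$, (A3) and Cauchy's estimate give $\|p_1\|\le CS^2$. Hence $\|p_s\|+\|\dot p_s\|\le e^{CS^2}$. Together with the bounds on $F$ and its derivatives on the convex set $\cD_1$, this proves \eqref{eq:bounds}. The coefficients and the terminal value of the linear equation are holomorphic in $(\nu,\theta)$, and therefore so are $p$ and $g$.

\paragraph{Weak continuity.}
Fix $\theta\in\cU_r$, let $\mu^l\to\mu$ weakly in $\cP(\cX)$, and let $\Phi$ be the solution for $\mu$. For each $s$, the integrands in \eqref{eq:field} are continuous on the compact set $\cX^2$. Hence $F(\Phi_s,\mu^l,\theta(s))\to F(\Phi_s,\mu,\theta(s))$ in $\mathsf X$. By dominated convergence and Gr\"onwall's inequality, the solutions converge uniformly.

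The losses then converge boundedly at every $\theta\in\cU_r$. By Cauchy's formula, their derivatives in every continuous direction converge too. The gradients $g(\mu^l,\theta)$ are bounded and equicontinuous by \eqref{eq:bounds}, so they converge uniformly to $g(\mu,\theta)$. Finally, Cauchy's estimate shows that $\Phi$ and $g$ are locally Lipschitz in $\theta$, uniformly in the measure. This gives joint continuity. \qed

\section{Forward and backward passes: Proofs of Theorems~\ref{thm:forward} and~\ref{thm:backward}}

Take $r$ and $B$ from Theorem~\ref{thm:analytic}, and take the masses of Theorem~\ref{thm:mean} for the radius $r/2$. Every requirement on $L$ below, including \eqref{eq:tail}, is met by a fixed polynomial in $B$, $M$ and $1/r$.

We regard paths as elements of the Hilbert space $H^1$ on $[0,1]$. In every dimension, $\|\cdot\|_{L^\infty}\le2\|\cdot\|_{H^1}\le2\|\cdot\|_{\Lip}$. A bounded map into $H^1$ is admissible as soon as each coordinate at each depth is admissible. Indeed, these evaluations span a dense subspace of the dual, and admissibility passes to uniform limits.

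\subsection{Proof of Theorem~\ref{thm:forward}}

By Theorem~\ref{thm:analytic}, the flow exists and the functional
\[
\nu\mapsto\int f\bigl(\Phi_s(x_0),\Phi_s(y_1),\dots,\Phi_s(y_j)\bigr)\dd\nu^{\otimes j}(y)
\]
is admissible. Theorem~\ref{thm:mean}(c) gives \eqref{eq:chaos}. The map $\nu\mapsto(\Phi_s(x_0))_s\in H^1$ is admissible and bounded by $B$ on $\cT_r$. By Cauchy's estimate it is $2B/r$-Lipschitz on $\cT_{r/2}$. Proposition~\ref{prop:several} with $k=1$ gives the remaining claims. \qed

\subsection{Proof of Theorem~\ref{thm:backward}}

Let $\cO_r\subset\cU_r$ be the convex set of paths at $\|\cdot\|_{\Lip}$-distance less than $r$ from a real path of $\|\cdot\|_{\Lip}$-norm at most $M+1$. By \eqref{eq:bounds}, $\|g_j\|_{\Lip}\le B(M+4)$ on $\cT_r\times\cO_r$. Put $\Gamma=2B(M+4)/r$. The norm $\|\cdot\|_{\Lip}$ is a supremum of moduli of finite linear combinations of point evaluations, and these are holomorphic in $(\nu,\theta)$ when applied to $g_j$. Cauchy's estimate therefore gives, on $\cT_{r/2}\times\cO_{r/2}$,
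\begin{equation}\label{eq:glip}
\|g_j\|_{\Lip}\le\Gamma,\qquad
\|g_j(\nu,\theta)-g_j(\nu',\theta')\|_{\Lip}\le\Gamma\bigl(\|\nu-\nu'\|+\|\theta-\theta'\|_{\Lip}\bigr).
\end{equation}
We take $L\ge2\Gamma$, so that $2\Gamma\tau\le1$. Let $\Theta_k(\nu^0,\dots,\nu^{k-1})$ be the $k$-th OGD iterate computed from the contexts $\nu^j$. Since $\tau$ is nondecreasing in $k$, the estimates below also apply to all earlier iterates.

\paragraph{Boundedness for real streams.}
If all $\nu^j$ are probability measures, the iterates are real. By induction and \eqref{eq:glip},
\[
\|\Theta_k\|_{\Lip}\le M+\Gamma\eta\sum_{j<k}(1-\eta\lambda)^j\le M+\Gamma\tau\le M+1 .
\]

\paragraph{Stability.}
Consider two streams $\nu,\widetilde\nu\in\cT_{r/2}^k$ whose iterates before time $k$ lie in $\cO_{r/2}$. Subtracting the updates and using \eqref{eq:glip},
\begin{equation}\label{eq:stab}
\|\Theta_k(\nu)-\Theta_k(\widetilde\nu)\|_{\Lip}\le\sum_{j<k}\gamma_j\|\nu^j-\widetilde\nu^j\|,\qquad
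\gamma_j=\eta\Gamma(1-\eta\lambda+\eta\Gamma)^{k-1-j}.
\end{equation}
If $\lambda\ge2\Gamma$, then $0<1-\eta\lambda+\eta\Gamma\le1-\eta\lambda/2$. Otherwise $\tau=k\eta$, and $(1+\eta\Gamma)^k\le e^{1/2}<2$. In both cases
\begin{equation}\label{eq:gamma}
\gamma_j\le2\eta\Gamma,\qquad\sum_j\gamma_j\le2\Gamma\tau\le1,\qquad\sum_j\gamma_j^2\le4\Gamma^2\eta\tau .
\end{equation}
Given $\nu\in\cT_{r/2}^k$, choose probability measures $\widetilde\nu^j$ with $\|\nu^j-\widetilde\nu^j\|<r/2$. By \eqref{eq:stab}, \eqref{eq:gamma} and induction, all iterates of $\nu$ up to time $k$ lie in $\cO_{r/2}$. Thus $\Theta_k$ is defined and bounded on all of $\cT_{r/2}^k$, and \eqref{eq:stab} holds there.

\paragraph{Conclusion.}
By Theorem~\ref{thm:analytic} and composition, $\Theta_k$ is holomorphic in the uniform norm and weakly continuous on $\cP(\cX)^k$. Hence it is admissible as a map into $H^1$. Proposition~\ref{prop:several} and \eqref{eq:gamma} give $\EE\,\widehat\theta_k=\theta_k$ and both deviation bounds. For the test input, apply the same proposition to $x_1(x_0,\nu^k;\Theta_k(\nu^0,\dots,\nu^{k-1}))$, which is an admissible function of $k+1$ contexts. \qed

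\section{Lower bounds: Proof of Theorem~\ref{thm:lower}}

In both models the MLP is zero and $V(s)=\vartheta(s)e_2e_1^\top$. Only the scalar path $\vartheta$ is trained. The velocity is parallel to $e_2$, so the first coordinates of all tokens are constant in depth.

\paragraph{Statement (i).}
Take $Q=K=0$, $x_0^j=0$, $\ell(x,y)=\frac12\langle x,x\rangle$, $\mu_0^j=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\vartheta_0\equiv1$. If the context has mean $me_1$, then $x_1=m(\int_0^1\vartheta)e_2$, and the gradient is the constant path $m^2\int_0^1\vartheta$. Hence $\vartheta_k\equiv1$, whereas $\widehat\vartheta_k\equiv\prod_{j<k}(1-\eta m_j^2)$ with independent weighted sample means $m_j$. By \eqref{eq:square} and the Cauchy--Schwarz inequality, $\EE\,m_j^2=\EE\sum_iW_i^2\ge\EE[1/N]$. Therefore $\EE\,\widehat\vartheta_k\le\exp(-k\eta\,\EE[1/N])$.

\paragraph{Statement (ii).}
Take $Q=K=e_1e_1^\top$, $x_0^j=Re_1$, $y_0^j=0$, $\ell(x,y)=\langle x,e_2\rangle$ and $\vartheta_0\equiv0$. For $u_j\in[-1,1]$, let $\mu_0^j=\frac{1+u_j}2\delta_{Re_1}+\frac{1-u_j}2\delta_{-Re_1}$. With $t=\tanh(R^2)$, the gradient is the constant path $R\psi(u_j)$, where
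\[
\psi(u)=\frac{u+t}{1+tu}=\frac1t-\frac{t^{-2}-1}{u+t^{-1}} .
\]
Thus $\vartheta_k\equiv-R\sum_{j<k}a_j\psi(u_j)$ with $a_j=\eta(1-\eta\lambda)^{k-1-j}$. Summing the geometric series and using $1-e^{-x}\ge\frac12\min\{x,1\}$ gives
\[
\sum_ja_j\ge\tau/2,\qquad|a|^2=\sum_ja_j^2\ge\eta\tau/4 .
\]

For the first bound we match moments, as in \cite{LNS,TKV}. By a theorem of Chebyshev \cite[Chapter II]{Ach}, for $c>1$ the uniform distance on $[-1,1]$ from $1/(u+c)$ to the polynomials of degree at most $n$ is $(c-\sqrt{c^2-1})^n/(c^2-1)$. Taking $c=1/t$, the corresponding distance for $\psi$ is $E=\tanh^n(R^2/2)$. By Hahn--Banach duality, there are probability measures $\Pi_\pm$ on $[-1,1]$ with the same moments up to order $n$ and with $\int\psi\dd(\Pi_+-\Pi_-)=2E$.

Draw the $u_j$ independently from $\Pi_+$, or independently from $\Pi_-$. The probability of any $n$ tokens is a polynomial of degree $n$ in $u_j$, so the observations have the same law in both cases. The two means of $\vartheta_k$ differ by $2RE\sum_ja_j$. In one of the two cases the average risk is therefore at least $RE\sum_ja_j\ge RE\tau/2$.

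For the second bound, compare the streams $u_j=0$ and $u_j=-\delta_j$, where $\delta_j=a_j/(2\sqrt n\,|a|)$. The $\chi^2$ divergence for one token is $\delta_j^2$. The Kullback--Leibler divergence between the laws of the observations is thus at most $n\sum_j\delta_j^2=1/4$. By Pinsker's inequality, the two laws have a common part of mass at least $1/2$. Since $\psi(0)-\psi(-\delta_j)\ge(1-t^2)\delta_j$, the two values of $\vartheta_k$ differ by at least $R(1-t^2)|a|/(2\sqrt n)$. Integrating the triangle inequality over the common part shows that one of the two risks is at least a quarter of this gap. The claim follows from $1-t^2=\cosh^{-2}(R^2)$ and $|a|\ge\sqrt{\eta\tau}/2$. \qed

\begin{thebibliography}{GLPR25}

\bibitem[Ach56]{Ach} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, 1956.

\bibitem[BGP19]{BGP} J.~H. Blanchet, P.~W. Glynn, and Y.~Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

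\bibitem[CCS24]{CCS} N.~Chopin, F.~R. Crucinio, and S.~S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

\bibitem[CLLR26]{CLLR} S.~Chen, Z.~Lin, K.~Liu, and P.~Rigollet. Propagation of chaos in contextual flow maps. arXiv:2605.16747, 2026.

\bibitem[CLT26]{CLT} Central limit theorem and Gaussian fluctuations for mean-field transformer dynamics. arXiv:2612.11871, 2026.

\bibitem[CST22]{CST} J.-F. Chassagneux, L.~Szpruch, and A.~Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.}, 32, 2022.

\bibitem[DGR26]{DGR} M.~Duerinckx, B.~Geshkovski, and S.~Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

\bibitem[FdHP25]{FHP} T.~Furuya, M.~V. de Hoop, and G.~Peyr\'e. Transformers are universal in-context learners. In \emph{ICLR}, 2025.

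\bibitem[Gam69]{Gam} T.~W. Gamelin. \emph{Uniform Algebras}. Prentice-Hall, 1969.

\bibitem[GJM21]{GJM} J.~D. George, S.~Y. Jung, and N.~M. Mangan. Walking into the complex plane to `order' better time integrators. arXiv:2110.04402, 2021.

\bibitem[GLPR25]{GLPR} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. A mathematical perspective on transformers. \emph{Bull. Amer. Math. Soc.}, 62, 2025.

\bibitem[GR26]{GR} W.~Gibson and C.~Reisinger. Uniform scaling limits in AdamW-trained transformers. arXiv:2605.11059, 2026.

\bibitem[LNS99]{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[NP05]{NP} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem[ORS09]{ORS} T.~Orendt, J.~Richter-Gebert, and M.~Schmid. Geometry of numerical complex time integration. arXiv:0903.1585, 2009.

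\bibitem[Pin94]{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem[RG15]{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.

\bibitem[SABP22]{SABP} M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. In \emph{AISTATS}, 2022.

\bibitem[Ste89]{Ste} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.

\bibitem[Szn91]{Szn} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}. Springer, 1991.

\bibitem[Tay26]{Tay} J.~Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964, 2026.

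\bibitem[TKV17]{TKV} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\end{document}
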